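# A topological approach to existence and uniqueness of Risk Parity portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A positively homogeneous risk measure is known to admit a Risk Parity portfolio when it is positive, and only one when it is also convex. We weaken both conditions, for arbitrary positive risk budgets. For a Lipschitz risk measure, with contributions defined by generalized gradients, we show that a solution exists whenever one of three sets determined by the sign of the risk is not contractible. Positivity is a case in which one of these sets is empty. For smooth risk measures with a regular zero set and at least seven securities we prove a converse, so that no weaker condition on the sign is sufficient. In the twice continuously differentiable, regular and nondegenerate case, the Betti numbers of the acceptance set bound the number of solutions from below. For positive risk measures we then give a necessary and sufficient condition for uniqueness. Finally, we show that Value-at-Risk can have exponentially many long-only Risk Parity portfolios with independent returns. At levels above one half, it has exactly one in centered Gaussian models with nonnegative correlations and log-concave random log-volatilities, where it need not be convex.

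**Keywords** Risk Parity · Risk Budgeting · Nonconvex risk measures · Value-at-Risk · Critical point theory

## 1 Introduction

In a Risk Parity (RP) portfolio all securities account for the same share of the total risk. In a Risk Budgeting portfolio the shares are chosen by the investor. These requirements form a nonlinear system, so one must first ask whether it has a solution and whether the solution is unique. For volatility, both questions are answered by minimizing the risk together with a logarithmic barrier [17,20,23].

Cesarone, Scozzari and Tardella [7, Theorem 2] extended this argument to continuously differentiable, positively homogeneous risk measures. They derive existence from positivity, and uniqueness from convexity. Later work treats arbitrary budgets under convexity [3,8,15], as well as particular convex measures that need not be differentiable [1,5]. For positive semidefinite quadratic risk, positivity is also necessary for a solution with positive risk (see, e.g., [26]). The same hypothesis appears in the older literature on diagonal scaling [16,18]. Fassino and Uberti [14] avoid convexity and give sufficient conditions in terms of an auxiliary map of the simplex, which must satisfy the hypotheses of Kellogg's fixed point theorem.

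Both positivity and convexity can fail in practice. A risk measure that accounts for expected returns may be negative on some portfolios, and RP portfolios may then cease to exist or to be unique [21]. Value-at-Risk (VaR) may in addition be nonconvex [2].

In this paper we strengthen both parts of the theorem of [7]. Our results concern positively homogeneous risk measures and hold for all positive budgets.

- *Existence.* For a Lipschitz risk measure, a solution with nonnegative risk exists as soon as the acceptance set, formed by the portfolios with nonpositive risk, is not contractible. Moreover, some solution exists unless three sets are all contractible: the zero set of the risk, and the two parts into which it divides the boundary of the simplex (Theorem 1).
- *Converse.* For smooth regular risk measures on at least seven securities, the latter condition is exact. If the three sets are contractible, then some risk measure with the same sign has no solution (Theorem 3).
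- *Multiplicity.* For regular $C^2$ risk measures with nondegenerate solutions, the number of solutions is at least the sum of the reduced Betti numbers of the acceptance set (Theorem 4).
- *Uniqueness.* For positive risk measures, uniqueness is equivalent to a local condition. In the real analytic case, it holds for all budgets if and only if $\nabla^2\rho+\operatorname{diag}(\partial_i\rho/x_i)$ is positive semidefinite wherever all marginal risks are positive (Theorem 5).

The tools are classical. We use Ważewski's retract method [11,25], Morse theory and the mountain pass argument [9], and Smale's h-cobordism theorem [22]. Critical points of products of powers of polynomials have been counted by topological means in algebraic statistics [6], and convexity in logarithmic variables is the basis of geometric programming [12]. To our knowledge, the link between Risk Parity and the topology of the acceptance set is new.

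Section 2 introduces the setting and proves the existence theorem. Section 3 contains its converse and the count of solutions, and Sect. 4 deals with uniqueness. In Sect. 5 we apply the results to VaR.

## 2 Risk Parity for risk measures of variable sign

Consider $n\ge2$ securities. Let $\Delta=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$, with relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. We write $x\circ g$ for the componentwise product and $\mathbf 1$ for the vector of ones.

Throughout, a *risk measure* is a continuous function $\rho:\mathbb R^n_+\to\mathbb R$ that is positively homogeneous of degree $\tau>0$ and locally Lipschitz on the open orthant $\mathbb R^n_{++}$. For $x\neq0$, let $\partial\rho(x)$ be the convex hull of all limits of $\nabla\rho(x^k)$, where $x^k\to x$ through points of differentiability in $\mathbb R^n_{++}$. On $\mathbb R^n_{++}$ this is Clarke's generalized gradient [10]. There it reduces to the gradient for $C^1$ functions and to the subdifferential for convex ones. We say that $\rho$ is:

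- *positive* if $\rho>0$ on $\Delta$;
- *Lipschitz* if it is Lipschitz on $\Delta$;
- *of class $C^k$* if it extends to a $C^k$ function near $\Delta$, and *smooth* if this holds with $k=\infty$;
- *regular* if $x\circ g\ne0$ for all $x\in\Delta$ and $g\in\partial\rho(x)$.

If $\rho$ is Lipschitz, then $\partial\rho$ is bounded and upper semicontinuous on $\Delta$, with nonempty compact convex values.

Euler's identity passes to limits, so $x\cdot g=\tau\rho(x)$ for every $g\in\partial\rho(x)$. Thus the risk contributions $x_ig_i/\tau$ add up to $\rho(x)$. Given budgets $b\in\Delta^\circ$, we call $x\in\Delta$ a *$b$-portfolio* if

$$x\circ g=\tau\rho(x)\,b\qquad\text{for some } g\in\partial\rho(x). \tag{1}$$

For $b=\mathbf 1/n$ we obtain the RP portfolios. If in addition $\rho$ is $C^1$, then (1) is system (2) of [7]. A solution with $\rho(x)\neq0$ lies in $\Delta^\circ$, and regularity means that no solution has zero risk.

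Fix $b$ and set

$$\Pi(x)=\prod_{i=1}^n x_i^{\tau b_i},\qquad f(x)=\frac{\rho(x)}{\Pi(x)},\qquad D(x)=\{x\circ g-\tau\rho(x)b:\ g\in\partial\rho(x)\},$$

where $f$ is defined on $\mathbb R^n_{++}$. Then (1) reads $0\in D(x)$. We identify $\Delta^\circ$ with $L=\{y\in\mathbb R^n:\sum_i y_i=0\}$ through $x=e^y/\sum_ie^{y_i}$, so that $f$ becomes $F(y)=f(e^y)$. Where $\rho$ is twice differentiable, we put

$$H(x)=\nabla^2\rho(x)+\operatorname{diag}\left(\frac{\partial_1\rho(x)}{x_1},\dots,\frac{\partial_n\rho(x)}{x_n}\right).$$

The first proposition is a scale-free form of the usual barrier characterization [7,17].

**Proposition 1** *If $x\in\Delta^\circ$ corresponds to $y\in L$, then $\partial F(y)=D(x)/\Pi(x)$. Hence $x$ is a $b$-portfolio if and only if $y$ is a critical point of $F$. If in this case $\rho(x)>0$ and $\rho$ is $C^2$ near $x$, then $H(x)$ and the Hessian of $F$ on $L$ at $y$ have the same nullity and the same number of negative eigenvalues.*

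**Proof** Write $F(y)=R(y)e^{-\tau b\cdot y}$ on $\mathbb R^n$, with $R(y)=\rho(e^y)$. Since $F$ is constant in the direction $\mathbf 1$, we may compute at $y=\ln x$. The chain and product rules give the first claim.

The Hessian of $R$ is $M=\operatorname{diag}(x)H(x)\operatorname{diag}(x)$. At a critical point $\nabla R=\tau\rho b$, and homogeneity gives $M\mathbf 1=\tau\nabla R=\tau^2\rho b$. Moreover,

$$\nabla^2F=(M-\tau^2\rho\, bb^T)/\Pi .$$

The subspace $b^\perp$ is $M$-orthogonal to $\mathbf 1$, and $\mathbf 1^TM\mathbf 1=\tau^2\rho>0$. On $b^\perp$ the forms $\nabla^2F$ and $M/\Pi$ agree. Finally, the restrictions of $\nabla^2F$ to $b^\perp$ and to $L$ are congruent, because $\nabla^2F\,\mathbf 1=0$. $\square$

When $\rho$ changes sign, $f$ may be unbounded below, and minimization no longer produces a solution. We use instead the sets

$$A=\{x\in\Delta:\rho(x)\le0\},\qquad P=\{x\in\Delta:\rho(x)\ge0\},$$

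$$Z=A\cap P,\qquad A'=A\cap\partial\Delta,\qquad P'=P\cap\partial\Delta,\qquad \Omega=\Delta^\circ\setminus A.$$

We call $A$ the *acceptance set*. The next two propositions construct a flow that carries $Z$ to $P'$ unless a $b$-portfolio is in the way.

**Proposition 2** *Let $\rho$ be Lipschitz and regular. There exist a smooth map $v:\mathbb R^n\to\mathbb R^n$, a compact set $C\subset\Omega$ and constants $\eta,\delta,\kappa>0$ with the following property. Along every trajectory in $\Delta^\circ$ of*

$$\dot x=x\circ\big(v(x)-(x\cdot v(x))\mathbf 1\big)+\eta\rho(x)(x-b), \tag{2}$$

*we have, at almost every time,*

$$\dot f\ge\delta\ \text{ if } x\in P\setminus C,\qquad\qquad \dot\rho\ge\delta\ \text{ if } |\rho(x)|\le\kappa. \tag{3}$$

*If no $b$-portfolio has positive risk, one can take $C=\emptyset$.*

**Proof** Let $K=P$ if no $b$-portfolio has positive risk, and $K=Z\cup P'$ otherwise. In both cases $K$ is compact and $0\notin D(x)$ for $x\in K$.

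For each $x\in K$, separation gives a vector whose scalar product with every element of $D(x)$ is positive. By upper semicontinuity, these products stay bounded away from zero near $x$. A finite partition of unity now yields a smooth $v$, a number $\delta>0$ and a relatively open set $O\supset K$ in $\Delta$ such that

$$d\cdot v(x)\ge2\delta\qquad\text{for all } x\in O,\ d\in D(x). \tag{4}$$

Put $C=P\setminus O$.

The field (2) is tangent to the affine hull of $\Delta$. By Clarke's chain rule [10], at almost every time $\dot\rho=g\cdot\dot x$ for some $g\in\partial\rho(x)$. With $d=x\circ g-\tau\rho b$, Euler's identity gives

$$\dot\rho=d\cdot v+\rho\,\big[\tau(b-x)\cdot v+\eta\, g\cdot(x-b)\big]. \tag{5}$$

We also have

$$\frac{d}{dt}\ln\Pi=\tau(b-x)\cdot v-\tau\eta\rho\Big(\sum_i\frac{b_i^2}{x_i}-1\Big).$$

Combining the two identities,

$$\Pi\dot f=d\cdot v+\eta\rho\, g\cdot(x-b)+\tau\eta\rho^2\Big(\sum_i\frac{b_i^2}{x_i}-1\Big).$$

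The last term is nonnegative by the Cauchy–Schwarz inequality. Choose $\eta$ so small that the middle term is at most $\delta$ in absolute value on $\Delta$. Since $\Pi\le1$, the first inequality in (3) follows from (4).

For small $\kappa$, the set $\{x\in\Delta:|\rho(x)|\le\kappa\}$ is contained in $O$. The bracket in (5) is bounded, so the second inequality holds after reducing $\kappa$ further. $\square$

Extend $\rho|_\Delta$ to a Lipschitz function on the affine hull of $\Delta$, smoothly if $\rho$ is smooth, and let $\varphi_t$ be the local flow of (2). For $x\in P$ define

$$T(x)=\inf\{t\ge0:\varphi_{-t}(x)\in Z\},\qquad E(x)=\inf\{t\ge0:\varphi_t(x)\in\partial\Delta\}.$$

We only consider the trajectory of $x$ between the times $-T(x)$ and $E(x)$.

**Proposition 3** *Under the assumptions of Proposition 2, the following hold for $x\in P$.*

- (a) *$\varphi_{-t}(x)\in P\cap\Delta^\circ$ for $0<t\le T(x)$, and $T(x)\le\rho(x)/\delta$ if $\rho(x)<\kappa$.*
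- (b) *$\varphi_t(x)\in P\setminus Z$ for $0<t\le E(x)$, and $E(x)\to0$ uniformly as $\min_ix_i\to0$.*
- (c) *$T(x)$ is finite if the backward trajectory avoids $C$, and $E(x)$ is finite if the forward trajectory avoids $C$. Each function is continuous wherever it is finite.*

**Proof** Write (2) as $\dot x_i=a_i(x)x_i-\eta b_i\rho(x)$, where $|a_i|\le\Lambda$ on $\Delta$.

(a) In reversed time, and as long as $\rho>0$, each coordinate solves a linear equation with positive forcing term. It is therefore positive at all positive times, up to and including the first time at which $\rho$ vanishes. The bound on $T$ follows from (3).

(b) We may assume $x\in\Delta^\circ$. By (3), $\rho(\varphi_t(x))\ge\min(\delta t,\kappa)$ for $0\le t\le E(x)$. For these $t$ and all $i$, it follows that

$$0\le e^{-\Lambda t}\varphi_t(x)_i\le x_i-\eta b_i\int_0^te^{-\Lambda s}\min(\delta s,\kappa)\,ds .$$

This forces $E(x)$ to be small when some $x_i$ is small.

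(c) Along a backward trajectory avoiding $C$, the function $f$ decreases at rate at least $\delta$, so it reaches zero. Along a forward trajectory avoiding $C$ with $E(x)=\infty$, we would have $f\to\infty$. The smallest weight would then tend to zero, contradicting (b).

Both times are lower semicontinuous because $Z$ and $\partial\Delta$ are closed. Let $T(x)<\infty$ and let $x'\to x$ in $P$. Either $T(x')\le T(x)$, or $\varphi_{-T(x)}(x')$ is a point of $P$ close to $Z$. By (a), $T(x')\le T(x)+o(1)$ in both cases. The same argument, with (b) in place of (a), applies to $E$. $\square$

We can now prove the existence theorem. As usual, the empty set is not contractible.

**Theorem 1** *Let $\rho$ be a Lipschitz risk measure and let $b\in\Delta^\circ$.*

- (a) *If $A$ is not contractible, then there is a $b$-portfolio with nonnegative risk.*
- (b) *If at least one of $Z$, $A'$, $P'$ is not contractible, then there is a $b$-portfolio.*

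*If $\rho$ is regular, these portfolios have nonzero risk and contain all the securities.*

**Proof** Suppose that no $b$-portfolio has nonnegative risk. Then $\rho$ is regular and we may take $C=\emptyset$. By Proposition 3, the maps

$$r(x)=\varphi_{-T(x)}(x),\qquad r'(x)=\varphi_{E(x)}(x) \tag{6}$$

are retractions of $P$ onto $Z$ and onto $P'$, respectively. Extending $r$ by the identity on $A$, we obtain a retraction of $\Delta$ onto $A$. A retract of a contractible space is contractible, and this proves (a).

If there is no $b$-portfolio at all, the same argument applies to $-\rho$. It gives retractions of $A$ onto $Z$, of $A$ onto $A'$, and of $\Delta$ onto $P$. By composition, $Z$, $A'$ and $P'$ are all retracts of $\Delta$, which proves (b). The last assertion follows from (1). $\square$

**Remark 1** The existence result of [7] is the case of part (a) in which $A=\emptyset$, $\rho$ is $C^1$ and $b=\mathbf 1/n$. Part (a) also applies when $A$ is disconnected or has a hole of any dimension. By part (b), positivity on $\partial\Delta$ alone already gives a solution. The acceptance set of a convex risk measure is either empty or contractible, so in that case the hypothesis of (a) reduces to positivity.

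## 3 Sharpness of the existence condition and number of solutions

In this section $\rho$ is regular and at least of class $C^2$. Let $x\in Z$ have support $I$. The numbers $\partial_i\rho(x)$, $i\in I$, are not all equal, since otherwise Euler's identity would make them all zero. Hence $\rho$ and the weights $x_j$, $j\notin I$, can be completed to local coordinates at $x$ on the affine hull of $\Delta$.

It follows that $Z$, $A$ and $P$ are compact manifolds with corners, and that $P'$ is a compact topological manifold with boundary $Z\cap\partial\Delta$. By the collar theorem, deleting boundary points from a manifold does not change its homotopy type. Writing $Z^\circ=Z\cap\Delta^\circ$, we obtain the homotopy equivalences

$$Z^\circ\simeq Z,\qquad P'\setminus Z\simeq P',\qquad \Omega\simeq P,\qquad A\cap\Delta^\circ\simeq A. \tag{7}$$

### 3.1 A converse to the existence theorem

We need the following case of the h-cobordism theorem for manifolds with boundary (see [22] and [24, Chap. 5]).

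**Theorem 2** (Smale's h-cobordism theorem) *Let $W$ be a compact smooth manifold with corners of dimension at least $6$. Suppose that its boundary consists of two disjoint ends $W_0$, $W_1$ and of a side, identified with $\partial W_0\times[c_0,c_1]$, which joins $\partial W_0$ to $\partial W_1$. If $W$, $W_0$ and $W_1$ are contractible, then this identification extends to a diffeomorphism of $W_0\times[c_0,c_1]$ onto $W$.*

**Theorem 3** *Let $n\ge7$, and let $\rho$ be a smooth regular risk measure for which $Z$, $A'$ and $P'$ are contractible. For every $b\in\Delta^\circ$ there is a smooth regular risk measure $\tilde\rho$ of the same degree that has no $b$-portfolio, has the same sign as $\rho$ at every point, and coincides with $\rho$ near $Z\cup\partial\Delta$.*

**Proof** We remove the solutions with positive risk by changing $\rho$ on a compact subset of $\Omega$. The same construction for $-\rho$ removes those with negative risk.

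Being a compact contractible manifold, $Z$ is an absolute retract. Thus $A$ retracts onto $Z$, so $\Delta$ retracts onto $P$, and $P$ is contractible.

*Step 1: a contractible band containing $C$.* Choose $0<c_0<c_1$ such that $c_0<f<c_1$ on $C$, and put

$$V=\{x\in\Delta^\circ:c_0\le f(x)\le c_1\},\qquad V_j=\{x\in\Delta^\circ:f(x)=c_j\}\quad(j=0,1).$$

By (3), we have $\dot f\ge\delta$ wherever $0\le f\le c_0$ or $f\ge c_1$. Also, $f$ tends to $+\infty$ at the points of $P'\setminus Z$.

By Proposition 3, every forward trajectory from $Z^\circ$ therefore crosses $V_0$ exactly once, and every backward trajectory from $V_0$ reaches $Z^\circ$. Similarly, every backward trajectory from $P'\setminus Z$ crosses $V_1$ exactly once, and every forward trajectory from $V_1$ reaches $P'\setminus Z$. The crossings are transversal. Hence the maps (6) give a diffeomorphism $V_0\to Z^\circ$ and a homeomorphism $V_1\to P'\setminus Z$.

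Flowing forward where $f<c_0$ and backward where $f>c_1$ gives a deformation retraction of $\Omega$ onto $V$. By (7), the sets $V$, $V_0$ and $V_1$ are contractible.

*Step 2: reduction to a compact manifold.* Let $Q(z)=\prod_iz_i$. The local coordinates above and a partition of unity give a smooth field $w$ tangent to $Z$, with $w_i>0$ wherever $z_i=0$. Then $w\cdot\nabla\ln Q=\sum_iw_i/z_i$ tends to $+\infty$ as $z\in Z^\circ$ approaches $\partial\Delta$. For small $\varepsilon>0$, the function $Q$ is thus a proper submersion from $\Xi=\{z\in Z^\circ:Q(z)\le\varepsilon\}$ to $(0,\varepsilon]$. Consequently,

$$\Xi\cong\Gamma\times(0,\varepsilon],\qquad\text{where }\Gamma=\{z\in Z^\circ:Q(z)=\varepsilon\}.$$

By Proposition 3(b), for small $\varepsilon$ the trajectories starting in $\Xi$ stay close to $\partial\Delta$ and miss $C$. Along them $f$ increases strictly from $0$ to $\infty$. Parametrizing them by $f$, we embed $\Xi\times[c_0,c_1]$ in $V$. The image is closed in $V$, because the travel times are bounded and backward trajectories remain in $\Delta^\circ$.

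Let $W$ be obtained from $V$ by deleting the image of $(\Xi\setminus\Gamma)\times[c_0,c_1]$, which is open in $V$. If $x\in V$ is close to $\partial\Delta$, then $\rho(x)\le c_1\Pi(x)$ is small. By Proposition 3(a), so is $T(x)$, and therefore $r(x)\in\Xi\setminus\Gamma$. This shows that $W$ is compact.

Thus $W$ is a manifold with corners of dimension $n-1\ge6$, with ends $W_j=W\cap V_j$ and side $\Gamma\times[c_0,c_1]$. It contains $C$ in its interior. Shrinking $(0,\varepsilon]$ to $\{\varepsilon\}$ gives deformation retractions of $V,V_0,V_1$ onto $W,W_0,W_1$. These three sets are therefore contractible.

*Step 3: removal of the critical points.* Apply Theorem 2. Let $h:W\to[c_0,c_1]$ be the second coordinate of the product, and let $X$ be the corresponding coordinate field. Then $Xh=1$ on $W$ and $h=f$ on $\partial W$.

We also have $Xf>0$ on $\partial W$. Indeed, $X$ is tangent to the side, where $f=h$. At the ends, which lie in regular level sets of $f$, it is transversal and points toward larger values of $f$.

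Let $q\ge0$ be the product of smooth defining functions for the two ends and the side. Then $f-h=qk$ with $k$ smooth. Given $\gamma>0$, choose a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\gamma,\infty)$, and satisfies $|s\theta'(s)|\le\gamma$. This is possible because $\int_0^\gamma ds/s$ diverges. The function $\tilde f=h+\theta(q)(f-h)$ takes values in $[c_0,c_1]$, equals $f$ near $\partial W$, and satisfies

$$X\tilde f=1-\theta(q)+\theta(q)\,Xf+k\,q\,\theta'(q)\,Xq .$$

For small $\gamma$, the quantity $1-\theta(q)+\theta(q)Xf$ is bounded below by a positive constant independent of $\gamma$, while the last term is $O(\gamma)$. Hence $\tilde f$ has no critical point in $W$ when $\gamma$ is small enough.

Set $\tilde\rho=\Pi\tilde f$ on $W$ and $\tilde\rho=\rho$ on $\Delta\setminus W$, and extend by homogeneity. By (3), $f$ has no critical point in $\Omega\setminus C$. Proposition 1 then shows that $\tilde\rho$ has no $b$-portfolio with positive risk. $\square$

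The sets $Z$, $A'$ and $P'$ depend only on the sign of $\rho$. Theorems 1 and 3 thus combine into a characterization.

**Corollary 1** *Let $n\ge7$, let $\rho$ be smooth and regular, and let $b\in\Delta^\circ$. Every Lipschitz risk measure with the same sign as $\rho$ has a $b$-portfolio if and only if at least one of $Z$, $A'$, $P'$ is not contractible.*

### 3.2 Counting the solutions

Call a $b$-portfolio $x$ with positive risk *nondegenerate* if $H(x)$ is nonsingular. Its *index* is the number of negative eigenvalues of $H(x)$. We first note that regularity and nondegeneracy hold for almost every vector of expected returns.

**Proposition 4** *Let $\rho_0$ be a risk measure of class $C^2$ and degree one, and let $b\in\Delta^\circ$. For almost every $\mu\in\mathbb R^n$, the risk measure $\rho(x)=\rho_0(x)-\mu\cdot x$ is regular, and all its $b$-portfolios with positive risk are nondegenerate.*

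**Proof** If $x\in\Delta$ has support $I$ and $x\circ\nabla\rho(x)=0$, then $\mu_i=\partial_i\rho_0(x)$ for $i\in I$. Thus $(\mu_i)_{i\in I}$ lies in a $C^1$ image of a face of dimension $|I|-1$, which is a null set in $\mathbb R^I$.

A $b$-portfolio with positive risk, rescaled so that $\rho(x)=1$, solves

$$\Theta(x):=\nabla\rho_0(x)-(b_1/x_1,\dots,b_n/x_n)=\mu .$$

At such a point the Jacobian of $\Theta$ is $H(x)$, whose rank does not depend on the scaling. By Sard's theorem, almost every $\mu$ is a regular value of $\Theta:\mathbb R^n_{++}\to\mathbb R^n$. $\square$

Let $\tilde\beta_j$ denote the reduced rational Betti numbers, with $\tilde\beta_{-1}(\emptyset)=1$, and let $\chi$ denote the Euler characteristic.

**Theorem 4** *Let $\rho$ be regular and of class $C^2$, and suppose that its $b$-portfolios with positive risk are nondegenerate. Then there are finitely many of them, and the numbers $m_k$ of those with index $k$ satisfy*

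$$m_k\ge\tilde\beta_{k-1}(A)\quad(k=0,\dots,n-1),\qquad\qquad \sum_k(-1)^km_k=1-\chi(A).$$

**Proof** Take $O$, $C$ and $\kappa$ as in the proof of Proposition 2. Since $|\rho|\le|f|$ on $\Delta^\circ$, every point of $\Delta^\circ\setminus C$ with $f\ge-\kappa$ belongs to $O$. By (4) and Proposition 1, $\|\nabla F\|$ is bounded away from zero at these points.

Therefore $F$ satisfies the Palais–Smale condition at all nonnegative levels, and $0$ is a regular value. The critical points above level $0$ are nondegenerate and lie in the compact set $C$, so there are finitely many of them.

Under these conditions, the Morse inequalities [9, Chap. I] state that $m_k\ge\dim H_k(L,\{F\le0\})$, and that the alternating sums of the two sides agree. Here $H_k$ is rational homology, and the Morse index is our index by Proposition 1. Since $L$ is contractible and $\{F\le0\}$ is identified with $A\cap\Delta^\circ$, this dimension equals $\tilde\beta_{k-1}(A)$ by (7). $\square$

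## 4 Uniqueness without convexity

We now assume that $\rho$ is positive, and we require only continuity at the boundary of the orthant. Then $f$ tends to $+\infty$ at $\partial\Delta$, so $F$ has compact sublevel sets. By Proposition 1, each of its minimizers gives a $b$-portfolio.

If $\rho$ is $C^1$ on $\mathbb R^n_{++}$, we put

$$U=\{x\in\Delta^\circ:\ \partial_i\rho(x)>0,\ i=1,\dots,n\}.$$

This is exactly the set of points that are $b$-portfolios for some $b\in\Delta^\circ$.

**Theorem 5** *Let $\rho$ be a positive risk measure.*

- (a) *For a given $b\in\Delta^\circ$, the $b$-portfolio is unique if and only if every $b$-portfolio is a strict local minimizer of $f$ on $\Delta^\circ$.*
- (b) *Let $\rho$ be $C^2$ on $\mathbb R^n_{++}$. The $b$-portfolio is unique for every $b$ if and only if $H$ is positive semidefinite on $U$ and no nontrivial segment of $L$ consists of $b$-portfolios for a single $b$.*
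- (c) *Let $\rho$ be real analytic on $\mathbb R^n_{++}$. The $b$-portfolio is unique for every $b$ if and only if $H$ is positive semidefinite on $U$.*

**Proof** (a) A unique $b$-portfolio is the only global minimizer of $f$, so the condition is necessary.

For sufficiency we use the mountain pass argument. Suppose that $y^0\neq y^1$ are critical points of $F$. Let $c$ be the infimum of the levels $t$ for which they lie in the same connected component of $\{F\le t\}$. A nested intersection of compact connected sets is connected. Hence both points lie in a compact connected set $K\subset\{F\le c\}$.

The set $K_c=K\cap\{F=c\}$ contains no critical point, since a strict local minimizer at level $c$ would be isolated in $K$. In particular $y^0,y^1\notin K_c$. The construction leading to (4), followed by a cutoff, gives a smooth compactly supported field $w$ on $L$ such that:

- $w$ vanishes at $y^0$ and $y^1$;
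- $\xi\cdot w(y)\le0$ for all $y\in L$ and $\xi\in\partial F(y)$;
- near $K_c$ these products are bounded above by a negative constant.

The time-one map of $w$ sends $K$ to a compact connected set that contains $y^0$ and $y^1$ and on which $F<c$. This contradicts the definition of $c$.

(b) Assume uniqueness for all budgets. Each $x\in U$ is then the minimizer of $f$ for its own budget, and $H(x)$ is positive semidefinite by Proposition 1. The condition on segments clearly holds.

Conversely, let $\ell(y)=\ln\rho(e^y)$, so that $\ln F(y)=\ell(y)-\tau b\cdot y$ for every $b$. At a point of $U$, apply Proposition 1 with the budget of that point. Since $\nabla^2\ln F=\nabla^2F/F$ at a critical point, we find that $\nabla^2\ell$ is positive semidefinite there.

Now fix any $b$. Since $U$ is open, $\ln F$ is convex on a ball around each of its critical points, and the center minimizes $\ln F$ on that ball. A second minimizer in the ball would produce a segment of $b$-portfolios. Hence the center is a strict local minimizer, and (a) applies.

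(c) The function $F$ is constant on any segment of critical points. If $F$ is analytic, it is then constant on the whole line through that segment, which contradicts the compactness of its sublevel sets. So the second condition in (b) is automatic. $\square$

**Remark 2** Convexity asks that $\nabla^2\rho$ be positive semidefinite everywhere. Theorem 5 imposes a condition only on $U$, and there it allows negative curvature down to $-\operatorname{diag}(\partial_i\rho/x_i)$.

The known convex case is recovered as follows. Let $\rho$ be convex, and let $x$ and $g$ satisfy (1) with $\rho(x)>0$. Scale any $z\in\mathbb R^n_+\setminus\{0\}$ so that $\sum_ib_iz_i/x_i=1$. Then $g\cdot(z-x)=0$, so $\rho(z)\ge\rho(x)>0$, and $\rho$ is positive. The inequality of arithmetic and geometric means gives $\Pi(z)<\Pi(x)$ unless $z=x$. Thus the condition in Theorem 5(a) holds.

**Remark 3** The uniqueness statement in [7, Theorem 2(b)] has to be read as referring to solutions with positive risk, which are the ones covered by its proof. For example, the convex risk measure $\rho(x)=\frac57\|x\|_2-x_1-x_2$ has the three RP portfolios $(\frac12,\frac12)$, $(\frac37,\frac47)$ and $(\frac47,\frac37)$, all with negative risk.

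## 5 Risk Parity with Value-at-Risk

For a vector $S$ of returns and a level $p\in(0,1)$, let

$$\operatorname{VaR}_p(x)=\inf\{t:\ \mathbb P(-x\cdot S\le t)\ge p\}.$$

We denote the standard normal distribution function by $\Phi$.

### 5.1 Defaultable bonds: exponentially many solutions

With short selling, volatility can have exponentially many RP portfolios, lying in different orthants [4]. For VaR the same growth occurs among long-only portfolios. We use a variant of the defaultable bond example in [2].

**Theorem 6** *Let $p\in(0,1)$, $b\in\Delta^\circ$ and $1\le k\le n-1$, and choose $q\in(0,1)$ with $(1-q)^{k+1}<p<(1-q)^k$. Let*

$$S_i=\mu_i-J_i+\varepsilon N_i,\qquad i=1,\dots,n,$$

*where the $J_i$ are Bernoulli variables with mean $q$, the $N_i$ are standard normal, and all are independent. For every sufficiently small $\varepsilon>0$ and almost every $\mu\in(\frac1{4n},\frac1{2n})^n$, the risk measure $\operatorname{VaR}_p$ has at least $\binom{n-1}{k}$ $b$-portfolios with positive risk.*

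**Proof** For $x\ne0$, the loss is a finite mixture of normal variables with standard deviation $\varepsilon\|x\|_2$. By the implicit function theorem, $\operatorname{VaR}_p(x)=\rho_0(x)-\mu\cdot x$, where $\rho_0$ is smooth and does not depend on $\mu$. In view of Proposition 4 and Theorem 4, it suffices to show that $\tilde\beta_{k-1}(A)\ge\binom{n-1}k$.

Let $K\subset\Delta$ be the set of portfolios with at most $k$ securities. For $x\in K$, the event that none of these securities defaults gives

$$\mathbb P(-x\cdot S\le0)\ge(1-q)^k\,\Phi\Big(\frac1{4n\varepsilon}\Big)>p$$

for small $\varepsilon$. Hence $K\subset A$.

Let $K^*\subset\Delta$ be the set of portfolios whose $k+1$ largest weights are equal. These weights are at least $1/n$. For $x\in K^*$, the event that one of the corresponding securities defaults gives

$$\mathbb P(-x\cdot S>0)\ge\big(1-(1-q)^{k+1}\big)\,\Phi\Big(\frac1{2n\varepsilon}\Big)>1-p$$

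for small $\varepsilon$. Hence $A\cap K^*=\emptyset$.

Write $x_{(k+1)}$ for the $(k+1)$-th largest weight. The map

$$x\mapsto\frac{(x-x_{(k+1)}\mathbf 1)^+}{\|(x-x_{(k+1)}\mathbf 1)^+\|_1}$$

is a retraction of $\Delta\setminus K^*$, and therefore of $A$, onto $K$. Thus $\tilde\beta_{k-1}(A)\ge\tilde\beta_{k-1}(K)$. Since $K$ is the $(k-1)$-skeleton of $\Delta$, the latter number is $\binom{n-1}{k}$. $\square$

For instance, take $21$ bonds with default probability $0.5\%$, and let $p=0.95$. Since $0.995^{11}<0.95<0.995^{10}$, the theorem applies with $k=10$. For $\varepsilon$ and $\mu$ as above, there are at least $184{,}756$ RP portfolios.

### 5.2 Stochastic volatility: a unique solution

In the next model VaR need not be convex, but it is convex in the logarithms of the weights. The use of log-concavity in logarithmic variables for Gaussian mixtures goes back at least to [13].

**Theorem 7** *Let $S_i=Y_iG_i$, where $G$ is a centered normal vector whose covariance matrix $\Sigma$ has nonnegative entries and positive diagonal. Let $Y\in\mathbb R^n_{++}$ be independent of $G$, and suppose that $\ln Y$ has a log-concave density on an affine subspace of $\mathbb R^n$. Then, for every $p\in(\frac12,1)$ and every $b\in\Delta^\circ$, the risk measure $\operatorname{VaR}_p$ has exactly one $b$-portfolio.*

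**Proof** Put $\rho=\operatorname{VaR}_p$ and $\sigma(x)=\sqrt{x^T\Sigma x}$. For $x\in\mathbb R^n_+\setminus\{0\}$, the value $t=\rho(x)$ is the unique solution of

$$\Psi(x,t):=\mathbb E\,\Phi\big(t/\sigma(x\circ Y)\big)=p .$$

The function $\Psi$ is continuous and strictly increasing in $t$, with $\Psi(x,0)=\frac12$. Hence $\rho$ is continuous and positive.

Next let $t$ and the $x_i$ be nonzero complex numbers with arguments in $(-\pi/16,\pi/16)$. Since the entries of $\Sigma$ are nonnegative, $\sigma^2(x\circ Y)$ is nonzero and has argument in $(-\pi/8,\pi/8)$. Taking the principal root, $t/\sigma(x\circ Y)$ also has argument in $(-\pi/8,\pi/8)$. The entire function $\Phi$ is bounded on this sector, so $\Psi$ is holomorphic on the stated domain. At real points $\partial_t\Psi>0$, and therefore $\rho$ is real analytic on $\mathbb R^n_{++}$.

The function $\psi(y)=\ln\sigma(e^y)=\frac12\ln\sum_{i,j}\Sigma_{ij}e^{y_i+y_j}$ is convex. Let $N$ be standard normal and independent of $Y$. The density of $\ln|N|$ is proportional to $\exp(s-e^{2s}/2)$, so the law $\nu$ of $(\ln Y,\ln|N|)$ has a log-concave density on an affine subspace. By Prékopa's theorem [19],

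$$\nu\big((1-\lambda)B+\lambda B'\big)\ge\nu(B)^{1-\lambda}\nu(B')^\lambda$$

for all convex sets $B,B'$ and all $\lambda\in(0,1)$. We apply this to the convex sets

$$B(y,s)=\{(\xi,\zeta)\in\mathbb R^n\times\mathbb R:\ \psi(y+\xi)+\zeta\le s\}.$$

We have $\nu(B(y,s))=\mathbb P(|e^y\cdot S|\le e^s)$. By symmetry, $\ln\rho(e^y)\le s$ if and only if $\nu(B(y,s))\ge2p-1$. Convexity of $\psi$ gives

$$(1-\lambda)B(y,s)+\lambda B(y',s')\subset B\big((1-\lambda)y+\lambda y',\,(1-\lambda)s+\lambda s'\big).$$

Hence $\ln\rho(e^y)$ has a convex epigraph, and $\rho(e^y)$ is convex in $y$. Its Hessian is $\operatorname{diag}(x)H(x)\operatorname{diag}(x)$ with $x=e^y$, so $H$ is positive semidefinite. Theorem 5(c) completes the proof. $\square$

**Remark 4** This model is not covered by the convex theory. Take $n=2$, let $\Sigma$ be the identity, and let $\ln Y_1,\ln Y_2$ be independent $N(0,s^2)$ variables. As $s\to\infty$, the variable $s^{-1}\ln|S_1|$ converges in law to a standard normal, while $s^{-1}\ln|S_1+S_2|$ converges to the maximum of two independent standard normals. Therefore

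$$\frac{\ln\rho(1,0)}s\to\Phi^{-1}(2p-1),\qquad\frac{\ln\rho(1,1)}s\to\Phi^{-1}\big(\sqrt{2p-1}\big).$$

The second limit is larger than the first. For every $p\in(\frac12,1)$ we thus have $\rho(1,1)>\rho(1,0)+\rho(0,1)$ when $s$ is large.

## 6 Conclusions

For Lipschitz positively homogeneous risk measures, positivity is one instance of a topological condition that guarantees a Risk Budgeting portfolio. For smooth regular risk measures on at least seven securities, this condition is the weakest one that depends only on the sign of the risk. For positive risk measures, convexity can be replaced by a local condition that is necessary and sufficient for uniqueness. The two models of Sect. 5 show that, for Value-at-Risk, uniqueness can survive the loss of convexity and can also fail on an exponential scale.

We have not proved the converse for $n\le6$, where Theorem 2 does not apply, and we have not characterized uniqueness for risk measures that change sign. Both questions are left for future work.
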